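# A Short Proof of the Regret Bounds for Online Maximization of Linear-Fractional Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification scored by a linear-fractional function of the confusion matrix, such as the F-measure or the Jaccard index. Kotłowski, Wydmuch and Dembczyński (2026) proved that their algorithm SOLO has regret $O(n^{-1/2})$, plus terms due to probability estimation, against both the Expected Test Utility (ETU) and the Population Utility (PU) benchmark. We give a self-contained proof from three short lemmas. A single martingale identity handles both the learner and the ETU benchmark, so we never differentiate the utility or solve an empirical version of the problem. The rescaled error of the algorithm's parameter is bounded as a random walk with steps of size at most one. The algorithm and the assumptions are unchanged, and the bounds improve. The term quadratic in the number of labels disappears, and the square-root dependence on the estimation error becomes linear, up to a logarithm in the ETU case.

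## 1 Introduction

A classifier for retrieval, segmentation or rare-event detection is usually judged by a ratio of counts collected over a whole test set. Precision, recall, the F-measure and the Jaccard index all have this form, and are called *linear-fractional* (LF) utilities. A ratio is not a sum of per-example rewards. A learner that must commit to each prediction on arrival therefore does not yet know how much that prediction will be worth.

Such a learner can be compared with two benchmarks [Ye et al., 2012]. The *Population Utility* (PU) benchmark is the best utility of a fixed classifier on the data distribution. The *Expected Test Utility* (ETU) benchmark is the best expected utility of a predictor that sees all test inputs in advance. Kotłowski, Wydmuch and Dembczyński [2026], henceforth KWD, showed that one algorithm with a scalar state, SOLO, approaches both at rate $n^{-1/2}$ for every LF utility with denominator bounded away from zero. This result, their Theorem 4.2 with its PU companion Theorem 4.3, is our subject.

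Their proof has two branches. The first compares the learner with the PU value through stochastic approximation and a martingale bound. The second compares the ETU benchmark with the PU value. It bounds the Hessian of the utility, removes the label noise by a Taylor expansion, introduces the root of an empirical value function, and shows that this root is stable. The Taylor step costs a term of order $m^2/n$, where $m$ is the number of labels.

The second branch can be dropped. Reveal the sample in the order "all inputs, then the labels one at a time". In this order neither the learner nor the ETU benchmark looks ahead. For any such predictor, the utility differs from the PU value by a martingale average minus a nonnegative gap, all divided by the denominator of the metric. For the benchmark we discard the gap. For the learner the gap is bounded by the errors in its parameter and in its probability estimates.

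**Our contribution.** We prove KWD's ETU and PU bounds for both versions of SOLO, in the multi-class and multi-label settings, with no term larger than theirs. Besides the identity above, we use one change of variable, which turns the parameter error into a walk with bounded steps. A potential function then bounds the mean absolute error directly, which improves the dependence on the estimation error. The only probabilistic tools are orthogonality of martingale differences and the Cauchy–Schwarz inequality. The same proof covers KWD's extension to unregularized metrics. We also give a brief proof of their benchmark comparison for concave utilities.

**Related work.** Replacing a ratio $N/D$ by the difference $N-\lambda D$ is classical [Dinkelbach, 1967] and is a standard step in the batch theory of LF metrics [Narasimhan et al., 2015, Kotłowski and Dembczyński, 2017]. For batch binary classification, Della Vecchia [2026] gives plug-in bounds that are linear in the estimation error. Earlier online results treat the F-measure [Busa-Fekete et al., 2015, Zhang et al., 2018] and smooth concave utilities [Kotłowski et al., 2024].

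Apart from KWD, the closest work is that of Neely [2021] on renewal-reward systems. He analyzes the same projected Robbins–Monro iteration when the outcome of each action is known in advance, and obtains the rate $n^{-1/2}$ for a ratio of expectations. The ETU objective is instead the expectation of a ratio, with random labels and estimated probabilities.

Several of our ingredients are borrowed. The inequalities in Lemma A.1 appear without estimation error in Neely's Lemma 3 and the proof of his Lemma 5, and with estimation error in KWD. We only derive them together. Writing the learner's surrogate as a martingale plus a drift follows KWD, and bounding a hindsight optimum by pointwise maxima at a fixed price is the familiar weak-duality argument of online allocation. The potential in Lemma A.2 comes from the minimax analysis of online linear games by Abernethy et al. [2008].

## 2 Problem setup

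We use the setting of KWD. The examples $(x_t,y_t)\in\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq\{0,1\}^m$, are i.i.d., and $\eta(x)=\mathbb E[y\mid x]$. Superscripts denote sequences, as in $x^n=(x_1,\dots,x_n)$.

A label $y$ and a prediction $z\in\mathcal Y$ define a confusion matrix $C(y,z)$. In the multi-class case labels are one-hot, $C_{ij}=y_iz_j$, and we set $\mathfrak c=1$. In the multi-label case $C_{juv}=\mathbf 1\{y_j=u\}\mathbf 1\{z_j=v\}$ for $u,v\in\{0,1\}$, and we set $\mathfrak c=2$. Let $\mathcal C$ be the convex hull of these matrices. Since $C(y,z)$ is affine in $y$, its expectation under a label distribution depends only on the mean $p\in\operatorname{conv}\mathcal Y$. We denote this expectation by $C(p,z)\in\mathcal C$. The empirical confusion matrix of a sequence and the population confusion matrix of a possibly randomized classifier $h$ are
$$
C(y^n,z^n)=\frac1n\sum_{t=1}^nC(y_t,z_t),\qquad C(h)=\mathbb E_x\,\mathbb E_{z\sim h(x)}\,C(\eta(x),z).
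$$

In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. It has a conditional probability estimator (CPE) $\hat\eta_t:\mathcal X\to\operatorname{conv}\mathcal Y$ determined by $(x,y)^{t-1}$; any dependence on $x_t$ is absorbed into its argument. We write $\mathbb E_t$ for expectation given $(x,y)^{t-1}$. If the CPE or the tie-breaking uses an independent random seed, that seed is included in every conditioning.

**Utility metrics.** An LF utility is $\psi(C)=N(C)/D(C)$, where $N(C)=A\cdot C$ and $D(C)=B\cdot C$. As in KWD, the entries of $A$ and $B$ lie in $[-1,1]$, and for some $\gamma>0$,
$$
0\le N(C)\le D(C)\le1\quad\text{and}\quad D(C)\ge\gamma\qquad\text{for all }C\in\mathcal C. \tag{1}
$$
We abbreviate $\psi(C(h))$ to $\psi(h)$, and likewise for other functions of $C(h)$.

**ETU and PU regret.** Let $\lambda^\star=\sup_h\psi(h)$, and let $y^{\star n}=y^{\star n}(x^n)$ maximize $\mathbb E[\psi(C(y^n,z^n))\mid x^n]$ over $z^n\in\mathcal Y^n$. A learner that predicts $\hat y^n$ and returns a classifier $\hat h_n$ has regrets
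$$
R_n^{\rm ETU}=\mathbb E\,\psi(C(y^n,y^{\star n}))-\mathbb E\,\psi(C(y^n,\hat y^n)),\qquad R_n^{\rm PU}=\lambda^\star-\mathbb E\,\psi(\hat h_n).
$$
The quality of the CPE is measured by
$$
\mathrm{Err}(\hat\eta_t)=\mathbb E\|\hat\eta_t(x_t)-\eta(x_t)\|_1,\qquad \mathrm{Err}(\hat\eta^n)=\frac1n\sum_{t=1}^n\mathrm{Err}(\hat\eta_t).
$$

We call a prediction sequence $z^n$ *admissible* if each $z_t$ is a function of $(x^n,y^{t-1})$. Both $\hat y^n$ and $y^{\star n}$ are admissible.

## 3 Linear-Fractional Utilities

For $\lambda\in[0,1]$, define the linear surrogate and the corresponding score of a prediction:
$$
\psi_\lambda(C)=N(C)-\lambda D(C),\qquad s_\lambda(p,z)=\psi_\lambda(C(p,z)).
$$

> **Algorithm 1: SOLO [KWD, Algorithm 2].** Choose $\lambda_0\in[0,1]$. For $t=1,\dots,n$:
>
> 1. Let $h_t(x)\in\operatorname{argmax}_z s_{\lambda_{t-1}}(\hat\eta_t(x),z)$, and predict $\hat y_t=h_t(x_t)$.
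> 2. Set $g_t=s_{\lambda_{t-1}}(y_t,\hat y_t)$ (label-adaptive) or $g_t=s_{\lambda_{t-1}}(\hat\eta_t(x_t),\hat y_t)$ (label-oblivious).
> 3. Set $\lambda_t=\operatorname{clip}_{[0,1]}\big(\lambda_{t-1}+\frac{g_t}{\gamma(t+1)}\big)$.
>
> Return $\hat h_n=h_{n+1}$, defined as in step 1.

To state the bounds, put
$$
\delta=\frac{4\mathfrak c}{\gamma}\,\mathrm{Err}(\hat\eta^n),\qquad \omega(\delta)=\int_0^1\min\{1,\delta/r\}\,dr .
$$
Thus $\omega(0)=0$, $\omega(\delta)=\delta\ln(e/\delta)$ for $0<\delta\le1$, and $\omega(\delta)=1$ for $\delta\ge1$.

**Theorem 1 (ETU regret).** *Under (1), both versions of SOLO satisfy, for all $n\ge1$,*
$$
R_n^{\rm ETU}\le\frac{2+\sqrt2\,\gamma}{\gamma^2\sqrt n}+\frac{\omega(\delta)}{\gamma}+\delta .
$$
*The bound also holds with any admissible sequence in place of $y^{\star n}$.*

**Theorem 2 (PU regret).** *Under (1), both versions of SOLO satisfy, for all $n\ge1$,*
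$$
R_n^{\rm PU}\le\frac1{\gamma^2\sqrt{n+1}}+\frac{\min\{1,\delta\}}{\gamma}+\frac{4\mathfrak c}{\gamma}\,\mathrm{Err}(\hat\eta_{n+1}).
$$

In this notation, KWD's Theorems 4.2 and 4.3 read
$$
R_n^{\rm ETU}\le\frac4{\gamma^2\sqrt n}+\frac{2\sqrt{2\delta}}{\gamma}+\delta+\frac{2\mathfrak c^2m^2}{\gamma^2n},
\qquad
R_n^{\rm PU}\le\frac1{\gamma^2\sqrt{n+1}}+\frac{\sqrt{2\delta}}{\gamma}+\frac{4\mathfrak c}{\gamma}\,\mathrm{Err}(\hat\eta_{n+1}).
$$
They follow from ours term by term. Indeed, $\gamma\le1$ and $\min\{1,a\}\le\sqrt a$ for $a\ge0$, and the latter also gives $\omega(\delta)\le2\sqrt\delta$.

The complete proofs are in Appendix A. Table 1 shows what replaces each part of the original argument.

*Table 1: The two proofs of the ETU bound. Numbers in the middle column refer to KWD.*

| Task | KWD | This paper |
|---|---|---|
| One round of SOLO | Population value function and perturbation bounds (Proposition 4.1, Lemmas C.4 and E.2) | One two-sided inequality (Lemma A.1) |
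| Parameter error | Mean-square recursion solved by induction (Lemma E.3) | Telescoping potential (Lemma A.2) |
| Utility of the learner | Martingale bound (Section E.6) | Martingale identity (Lemma A.3) |
| Label noise in the benchmark | Hessian bound and Taylor expansion (Lemmas E.1 and C.2) | No separate step |
| Input noise in the benchmark | Empirical root and its stability (Lemma E.4) | No separate step |

The unregularized F-measure and Jaccard index violate $D\ge\gamma$ on part of $\mathcal C$. Our proof divides by an empirical denominator in only one display, so it extends to these metrics at the cost of one exceptional event (Appendix B).

## 4 Concave Utilities

For concave utilities, KWD's Theorem 3.2 states that the expected ETU benchmark is at most the PU value. Any guarantee against the PU value, such as that of Kotłowski et al. [2024], is then also an ETU guarantee. They derive the inequality from concavity of the optimal value in the input distribution. It also follows directly from admissibility.

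**Proposition 3 (Benchmark comparison).** *If $\psi:\mathcal C\to\mathbb R$ is concave and $z^n$ is admissible, then $\mathbb E\,\psi(C(y^n,z^n))\le\sup_h\psi(h)$.*

The proof, in Appendix C, is the averaging argument used to bound hindsight optima in stochastic resource allocation [e.g., Devanur et al., 2011].

## 5 Conclusion

The regret bounds for SOLO need only that the utility is a ratio of bounded linear functions with a positive denominator, and that predictions do not look ahead at labels. Using these facts directly removes the separate analysis of the ETU benchmark, together with the explicit dependence on $m$.

The limitations of the algorithm remain. Its step size uses $\gamma$, the data must be i.i.d., and $\gamma$ and the CPE error may themselves depend on $m$. We have not determined whether the logarithm in $\omega$ or the factor $\gamma^{-2}$ is necessary.

## A Linear-Fractional Utilities: Proofs

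We record some elementary facts, analyze one round (Lemma A.1), bound the parameter error (Lemma A.2), and prove the identity for admissible sequences (Lemma A.3). The theorems then follow. Throughout,
$$
u_t=\lambda_{t-1}-\lambda^\star,\qquad \epsilon_t=4\mathfrak c\,\mathbb E_t\|\hat\eta_t(x_t)-\eta(x_t)\|_1,
$$
so that $|u_t|\le1$ and $\sum_{t=1}^n\mathbb E\,\epsilon_t=n\gamma\delta$.

### A.1 Auxiliary facts

Since $D$ and $\psi$ take values in $[0,1]$, for all $\lambda\in[0,1]$ and $C\in\mathcal C$,
$$
\psi_\lambda(C)=D(C)\big(\psi(C)-\lambda\big)\in[-\lambda,\,1-\lambda]. \tag{2}
$$
The entries of $A-\lambda B$ lie in $[-2,2]$. Each coordinate of $p$ enters exactly $\mathfrak c$ entries of $C(p,z)$, with coefficient $\pm1$. Hence
$$
|s_\lambda(p,z)-s_\lambda(q,z)|\le2\mathfrak c\,\|p-q\|_1. \tag{3}
$$

Define the *gap* of a classifier by
$$
\ell(h)=-\psi_{\lambda^\star}(h)=D(h)\big(\lambda^\star-\psi(h)\big)\ge0 .
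$$
Its infimum is $0$, because $D\le1$ and $\lambda^\star=\sup_h\psi(h)$. Let $\phi(x)=\max_zs_{\lambda^\star}(\eta(x),z)$, and let $h^\star(x)$ be the first maximizer in a fixed ordering of $\mathcal Y$. Since $-\ell(h)$ is the expectation of $s_{\lambda^\star}(\eta(x),h(x))$, the pointwise maximizer $h^\star$ minimizes $\ell$. Therefore
$$
\mathbb E\,\phi(x)=-\ell(h^\star)=0. \tag{4}
$$

### A.2 One round of the algorithm

**Lemma A.1 (Gap and drift).** *For both versions of SOLO:*

*(a) $\ell(h_t)\le|u_t|+\epsilon_t$ for $t\le n+1$;*

*(b) $u_t\,\mathbb E_t[g_t+\gamma u_t]\le|u_t|\,\epsilon_t$ for $t\le n$.*

*Proof.* Condition on $(x,y)^{t-1}$. The true and estimated surrogate values of a deterministic classifier $h$ are
$$
V(h)=\mathbb E_x\,s_{\lambda_{t-1}}(\eta(x),h(x))=-\ell(h)-u_tD(h),\qquad \hat V(h)=\mathbb E_x\,s_{\lambda_{t-1}}(\hat\eta_t(x),h(x)).
$$
They differ by at most $\epsilon_t/2$ by (3), and $h_t$ maximizes $\hat V$. So both $v=V(h_t)$ and $v=\hat V(h_t)$ lie between $V(h^\star)-\epsilon_t$ and $V(h_t)+\epsilon_t$. As $\ell(h^\star)=0\le\ell(h_t)$, both satisfy
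$$
-u_tD(h^\star)-\epsilon_t\;\le\;v\;\le\;-u_tD(h_t)+\epsilon_t. \tag{5}
$$
For $v=V(h_t)$, the left inequality reads $\ell(h_t)\le u_t\big(D(h^\star)-D(h_t)\big)+\epsilon_t$, which gives (a).

For (b), note that $\mathbb E_tg_t$ is $V(h_t)$ in the adaptive version and $\hat V(h_t)$ in the oblivious one. Thus (5) holds for $v=\mathbb E_tg_t$. Since $D\ge\gamma$, the right inequality gives $v+\gamma u_t\le\epsilon_t$ when $u_t\ge0$, and the left gives $v+\gamma u_t\ge-\epsilon_t$ when $u_t<0$. Multiply by $u_t$. ∎

### A.3 The parameter error as a random walk

**Lemma A.2 (Parameter error).** *For both versions of SOLO and $1\le k\le n+1$,*
$$
\mathbb E|u_k|\le\frac1{\gamma\sqrt k}+\min\Big\{1,\frac{n\delta}k\Big\}.
$$

*Proof.* Put $W_t=\gamma t\,u_t$ and $\xi_t=g_t+\gamma u_t$. Clipping cannot increase the distance to $\lambda^\star\in[0,1]$, so
$$
|W_{t+1}|\le|\gamma(t+1)u_t+g_t|=|W_t+\xi_t| .
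$$
By (2), $g_t\in[-\lambda_{t-1},1-\lambda_{t-1}]$. Also $\gamma u_t\in[\lambda_{t-1}-1,\lambda_{t-1}]$, since this interval contains $0$ and $u_t$. Adding gives $|\xi_t|\le1$.

For $t\le k$ let $P_t=\sqrt{W_t^2+k-t}$. Then $P_1\le\sqrt k$ and $P_k=|W_k|$. For $t<k$ we have $P_t>0$, and $\xi_t^2\le1$ gives $P_{t+1}^2\le P_t^2+2W_t\xi_t$. Therefore
$$
P_{t+1}\le\frac{P_t^2+P_{t+1}^2}{2P_t}\le P_t+\frac{W_t\,\xi_t}{P_t}.
$$
Both $W_t$ and $P_t$ are determined by $(x,y)^{t-1}$. By Lemma A.1(b), the last term has conditional mean at most $|W_t|\epsilon_t/P_t\le\epsilon_t$. Summing over $t<k$,
$$
\gamma k\,\mathbb E|u_k|=\mathbb EP_k\le\sqrt k+n\gamma\delta .
$$
Divide by $\gamma k$, and use $|u_k|\le1$ in case $n\delta/k>1$. ∎

### A.4 One identity for the learner and the benchmark

**Lemma A.3 (Admissible sequences).** *Let $z^n$ be admissible, and define its average gap*
$$
G=\frac1n\sum_{t=1}^n\big[\phi(x_t)-s_{\lambda^\star}(\eta(x_t),z_t)\big]\ge0 .
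$$
*Then $\psi_{\lambda^\star}(C(y^n,z^n))=M-G$, where $\mathbb E|M|\le1/\sqrt{2n}$.*

*Proof.* By linearity of $\psi_{\lambda^\star}$, the identity holds with
$$
nM=\sum_{t=1}^n\phi(x_t)+\sum_{t=1}^n\big[s_{\lambda^\star}(y_t,z_t)-s_{\lambda^\star}(\eta(x_t),z_t)\big].
$$
Reveal the data in the order $x_1,\dots,x_n,y_1,\dots,y_n$. The $2n$ summands are then martingale differences. For the first $n$, this is (4) and independence. For the others, given $(x^n,y^{t-1})$ the prediction $z_t$ is fixed and $y_t$ has mean $\eta(x_t)$.

By (2), each summand lies conditionally in an interval of length one, so its variance is at most $1/4$. Orthogonality gives $\mathbb EM^2\le 2n/(4n^2)=1/(2n)$, and Cauchy–Schwarz finishes the proof. ∎

### A.5 ETU and PU regret

*Proof of Theorem 1.* Let $C$ be the empirical confusion matrix of any admissible sequence, for instance $y^{\star n}$, and let $\hat C$ be that of SOLO. Let $(M,G)$ and $(\hat M,\hat G)$ be the corresponding variables from Lemma A.3. By (2), and since $G,\hat G\ge0$,
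$$
\psi(C)-\psi(\hat C)=\frac{M-G}{D(C)}-\frac{\hat M-\hat G}{D(\hat C)}\le\frac{|M|+|\hat M|+\hat G}{\gamma}. \tag{6}
$$
Lemma A.3 gives $\mathbb E|M|+\mathbb E|\hat M|\le\sqrt{2/n}$. The rule $h_t$ is fixed before $x_t$ is drawn, so by (4) the $t$-th summand of $\hat G$ has mean $\mathbb E\,\ell(h_t)$. Lemmas A.1(a) and A.2 now give
$$
\mathbb E\,\hat G\le\frac1n\sum_{t=1}^n\Big(\frac1{\gamma\sqrt t}+\min\Big\{1,\frac{\delta}{t/n}\Big\}\Big)+\gamma\delta\le\frac2{\gamma\sqrt n}+\omega(\delta)+\gamma\delta ,
$$
where each sum of nonincreasing terms is bounded by its integral. Take expectations in (6). ∎

*Proof of Theorem 2.* By the definition of $\ell$ and Lemma A.1(a),
$$
\lambda^\star-\psi(h_{n+1})=\frac{\ell(h_{n+1})}{D(h_{n+1})}\le\frac{|u_{n+1}|+\epsilon_{n+1}}{\gamma}.
$$
Take expectations, apply Lemma A.2 with $k=n+1$, and use $\mathbb E\,\epsilon_{n+1}=4\mathfrak c\,\mathrm{Err}(\hat\eta_{n+1})$. ∎

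## B LF Utilities with a Population Denominator Bound

Keep the bounds on the entries of $A$ and $B$, and keep $0\le N\le D\le1$ on $\mathcal C$. Where $D=0$, give $\psi$ any value in $[0,1]$. In place of the global lower bound in (1), assume only that $D(h)\ge\gamma$ for every classifier $h$. Let $F$ be the event that $D(C(y^n,z^n))\ge\gamma$ for all $z^n\in\mathcal Y^n$.

**Corollary B.1.** *Under these assumptions, Theorem 2 holds unchanged, and Theorem 1 holds with $\mathbb P(F^c)$ added to its bound.*

*Proof.* Identity (2) remains true where $D=0$, since $N=0$ there. Outside (6), Appendix A uses $D\ge\gamma$ only for population matrices. Display (6) holds on $F$. On $F^c$, we have $\psi(C)-\psi(\hat C)\le1$, while the rightmost expression in (6) is nonnegative. Adding $\mathbf 1_{F^c}$ to that expression therefore gives a bound valid everywhere. ∎

KWD's Appendix F assumes that $D\ge\gamma_\rho$ whenever all label frequencies are at least $\rho$, where $0<\rho<p_{\min}=\min_j\mathbb P(y_j=1)$. Label frequencies do not depend on the predictions, so the corollary applies with $\gamma=\gamma_\rho$. Hoeffding's inequality and a union bound over labels give
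$$
\mathbb P(F^c)\le m\exp\big(-2n(p_{\min}-\rho)^2\big).
$$
This implies their Theorems F.5 and F.8, which are stated for the label-adaptive update, and covers the label-oblivious update as well.

## C Concave Utilities: Proof

*Proof of Proposition 3.* Draw $T$ uniformly from $\{1,\dots,n\}$, independently of everything else. Let $h(x)$ be the conditional law of $z_T$ given $x_T=x$, which exists because $\mathcal Y$ is finite. By admissibility, and because $x_T$ has the input distribution,
$$
\mathbb E\,C(y^n,z^n)=\mathbb E\,C(\eta(x_T),z_T)=C(h).
$$
Jensen's inequality gives $\mathbb E\,\psi(C(y^n,z^n))\le\psi(h)$. ∎
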